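# Private Predict-then-Optimize for Linear Programs: Near-Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downstream problem in "Smart Predict-then-Optimize" (SPO) is typically a linear program whose costs are estimated from sensitive records. For a program with $k$ equality constraints and $d$ nonnegative variables, the exponential mechanism makes a private decision with error $\mathcal O(k\ln d/(\varepsilon n))$, but it samples among exponentially many vertices. The standard efficient mechanisms have error polynomial in $d$. We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm with error $\tilde{\mathcal O}(\min\{k,d-k\}/(\varepsilon n))$ for every bounded linear program. It needs only bounded SPO losses, with no condition on integrality, nondegeneracy or the size of the coefficients. Its main step privately selects $\tilde{\mathcal O}(k)$ variables that nearly support a good decision. For a well-specified linear model with bounded, whitened features, the algorithm attains the minimax rate for the SPO loss itself, up to logarithmic factors.

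**Key words:** Differential Privacy, Smart Predict-then-Optimize, Linear Programming.

## 1. Introduction

A firm that plans shipments or treatments from customer records may reveal those records through its plan. Differential privacy (Dwork et al. 2006) limits this disclosure, and the SPO loss (Elmachtoub and Grigas 2022) measures the quality of the plan. Wang and Qin brought the two together. They proposed noisy gradient methods for the SPO+ surrogate, and argued that a private method aimed at the decision should outperform one that privately predicts the costs and then optimizes.

We study this claim for linear programs, with feasible region $\{w\in\mathbb R^d_+:Aw=b\}$ and $\operatorname{rank}A=k$. A private estimate of the costs describes $d$ numbers, whereas an optimal decision uses at most $k$ variables. The table gives the excess empirical SPO loss of the standard mechanisms, multiplied by $\varepsilon n$ and without logarithmic factors.

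| Mechanism | Error | Computation |
|---|---|---|
| Exponential mechanism on the region | $d$ | polynomial |
| Gaussian noise on the costs, then optimize | $\sqrt{dk}$ | polynomial |
| Exponential mechanism on the vertices | $k$ | up to $\binom dk$ vertices |
| **This paper** | $k$ | **polynomial** |

For example, a transportation problem with $k$ nodes and order $k^2$ routes improves from $k^{3/2}$ to $k$. Multi-stage planning in a discounted Markov decision process with known dynamics, $k$ states and $a$ actions improves from $k\sqrt a$ to $k$.

The contributions are as follows.

1. We give a private screening method that keeps $\mathcal O(k\ln(nd))$ variables in expectation and nearly preserves the optimal value (Theorem 1).
2. We solve every bounded linear program privately, in polynomial time, within logarithmic factors of the exponential mechanism's worst-case error (Theorems 2 and 3). Given a solver, the result extends to any polytope with sparse nonnegative vertices, including those of mixed-integer programs.
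3. With $p$ bounded, whitened features and $q=\min\{k,d-k\}$, we obtain excess SPO risk $\tilde{\mathcal O}(\sqrt{pq/n}+pq/(\varepsilon n))$ and prove a matching lower bound (Theorems 4 and 5).

### 1.1. Related Literature

Hu et al. (2022) study non-private regret rates for predict-then-optimize. Wang and Qin analyze the SPO+ loss under privacy and pass to the SPO loss under conditions on the cost distribution. As in their work, we protect the decision made for one new feature vector. Our proofs do not use their results.

The baselines in the table follow from McSherry and Talwar (2007), Bassily et al. (2014), and the ellipsoidal noise of Nikolov et al. (2013). Private Frank–Wolfe methods (Talwar et al. 2014, Asi et al. 2021) have error logarithmic in the number of vertices, but scan all vertices at each step. Gupta et al. (2010) give efficient algorithms for particular combinatorial problems. Hsu et al. (2014) introduced private linear programming and handled private objectives by perturbing the costs. Muñoz Medina et al. (2021) and Chu and Zhang (2026) protect constraint data instead.

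The closest algorithms are those that call a non-private solver. Neel et al. (2019, 2020) obtain errors polynomial in the dimension or in the size of a separator set. Neel et al. (2020) and Block et al. (2024) average perturbed minimizers and add noise to the average, and we use this step as well. Gaussian smoothing of a solver is standard (Berthet et al. 2020). Our feedback rule linearizes a concave penalty, as in reweighted $\ell_1$ minimization (Candès et al. 2008). Its schedule of increasingly accurate observations was inspired by stochastic localization (Eldan 2013).

### 1.2. Notations

There are $n$ records and $d\ge2$ variables. Throughout, $0<\delta\le\varepsilon\le1$. For $J\subseteq[d]$, the vector $w_J$ consists of the coordinates of $w$ in $J$. The letters $G,g,Z$ denote independent standard Gaussian vectors. The constants in $\mathcal O$ and $\Omega$ are absolute, and $\tilde{\mathcal O}$ also hides powers of $\ln(nd/\delta)$. We assume exact real arithmetic and exact Gaussian sampling. Polynomial time means polynomially many such operations and solves of the nominal program.

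## 2. Preliminaries for Differential Privacy

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\mathbb P[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in E]+\delta$$
for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Further processing of the output that does not consult the data preserves this inequality. We use the following form of Gaussian composition.

**Lemma 1 (Bun and Steinke 2016).** *Suppose two processes each publish $Y_1,\dots,Y_L$. Given the same past, let $Y_l$ have law $\mathcal N(f_l,\tau_l^2\mathrm{Id})$ in the first and $\mathcal N(f_l',\tau_l^2\mathrm{Id})$ in the second, where $\|f_l-f_l'\|_2\le\mu_l\tau_l$ for constants $\mu_l$. If $\sum_l\mu_l^2\le\varepsilon^2/(4\ln(2/\delta))$, then the two transcript laws satisfy $\mathbb P[E]\le e^\varepsilon\mathbb P'[E]+\delta/2$ for every $E$.*

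## 3. Preliminaries for SPO

### 3.1. Smart Predict-then-Optimize

The feasible region $S$ is a public, nonempty polytope. Given $c\in\mathbb R^d$, a solver returns a vertex $w^*(c)$ attaining $z^*(c)=\min_{w\in S}c^\top w$.

**Definition 2.** The SPO loss of a prediction $\hat c$ is $\ell_{SPO}(\hat c,c)=c^\top w^*(\hat c)-z^*(c)$.

Our results hold under either of the following assumptions.

**Assumption 1 (Sparse decisions).** $S\subseteq\mathbb R^d_+$, and each vertex has at most $k$ nonzero coordinates, where $1\le k\le d$. Every cost vector satisfies $\sum_j|c_j|w_j\le1$ on $S$. Set $q=k$.

**Assumption 2 (Linear program).** $S=\{w\ge0:Aw=b\}$, where $A$ has rank $k$ and $1\le k<d$. Every cost vector satisfies $c^\top w-z^*(c)\le1$ on $S$. Set $q=\min\{k,d-k\}$.

The second case reduces to the first. A vertex is a basic solution, so it has at most $k$ nonzero coordinates. If $y$ is an optimal dual solution for $c$, the reduced cost $c-A^\top y$ is nonnegative, and
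$$(c-A^\top y)^\top w=c^\top w-z^*(c)\in[0,1]\qquad\text{for all }w\in S.$$
We therefore replace each record by its reduced cost. This acts on each record separately and preserves all cost differences between decisions.

Next, compute $\max_Sw_j$ for each $j$ with $d$ solver calls. Discard the variables that vanish on $S$. Rescale the others to have maximum $1$, and rescale their costs inversely. From now on,
$$S\subseteq[0,1]^d,\qquad \|w\|_1\le k\ \text{ on }S,\qquad \|c\|_\infty\le1 .$$
For records $c_1,\dots,c_n$, write
$$C=\sum_{i=1}^nc_i,\qquad F(w)=C^\top w-z^*(C)\ge0 .$$
Then $F(w)/n$ is the excess empirical SPO loss of the decision $w$.

### 3.2. Smoothing

One record can move the solver's answer by a large distance. The mean answer under a Gaussian perturbation is much more stable.

**Lemma 2.** *Let $u$ be a linear map on $\mathbb R^d$, let $\nu>0$, and define*
$$m(y)=\mathbb E\,u\Big(\arg\min_{w\in S}\{y^\top w-\nu g^\top u(w)\}\Big).$$
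*If $|(y-y')^\top w|\le2$ on $S$, then $\|m(y)-m(y')\|_2\le1.6/\nu$.*

## 4. The Private Screening Method

We want to read off the useful variables from a noisy version of the mean in Lemma 2. When $\nu$ is small, the mean is close to a single sparse vertex, but privacy requires so much noise that its support cannot be read. When $\nu$ is large, little noise is needed, but the mean may be spread over all $d$ variables.

The algorithm passes from the first regime to the second in logarithmically many steps. At each step it publishes a noisy price vector that charges for the variables the current mean hardly uses. These prices keep the next mean sparse, even while they are too noisy to read.

Set
$$T=\lceil\log_2(4nd)\rceil,\qquad R=\lceil\log_2(2n)\rceil,\qquad \mu=\frac{\varepsilon}{3\sqrt{\ln(2/\delta)}},$$
$$\sigma^2=\frac1{24T},\qquad \gamma=\frac1{2304\,T^3},\qquad h=\frac{6T}{\gamma\mu}.$$
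We measure the sparsity of a nonnegative vector by the concave function
$$\psi(u)=\sum_j\psi_0(u_j),\qquad \psi_0(a)=\int_0^a(1-v/h)_+\,dv .$$
Its gradient is $(1/h)$-Lipschitz and has entries in $[0,1]$. Moreover,
$$\tfrac12\min\{a,h\}\le\psi_0(a)\le h/2. \tag{1}$$

---

**Algorithm 1: Private Screening**

**Input:** $C=\sum_ic_i$. Set $I=[d]$, the set of variables not yet selected.

For each phase $r=0,\dots,R-1$:

1. Set $\lambda=2^r$, $u(w)=\lambda w_I$, $M=\lceil\lambda^2k\ln(48T^2/\delta)\rceil$ and $\pi_0=0$. Draw $G\in\mathbb R^I$.
2. For $s=1,\dots,8T$, set $t_s=2^{s-8T}$, draw fresh $g_1,\dots,g_M,Z_s\in\mathbb R^I$, and use the solver to compute
$$w^{(i)}=\arg\min_{w\in S}\Big\{C^\top w+\big(\mathbf 1-\sigma G+t_s\pi_{s-1}-\sqrt{\gamma t_s}\,g_i\big)^\top u(w)\Big\},$$
$$\bar w_s=\frac1M\sum_{i=1}^Mw^{(i)},\qquad \pi_s=\nabla\psi\big(u(\bar w_s)\big)+\sqrt{\gamma/t_s}\;Z_s .$$
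3. Remove from $I$ every $j$ with $(\pi_{8T})_j\le1/2$.

**Output:** $I$ and the selected set $J=[d]\setminus I$.

---

Each phase selects the variables that matter at one scale, and then doubles the penalty on the others. The data pass from one step to the next only through the prices $\pi_s$. At most $8T^2$ price vectors are published, however large $k$ is. This avoids composing one privacy loss for each selected variable.

**Theorem 1 (Screening).** *For every dataset, the output of Algorithm 1 satisfies*
$$\mathbb E|J|\le24Tk,\qquad \mathbb E\min_{w\in S}\big\{F(w)+2n\|w_I\|_1\big\}\le9Tkh .$$

The penalty $2n\|w_I\|_1$ exceeds anything the data can charge for the unselected variables, so their costs need not be estimated. They remain available to the solver, because feasibility may require tiny amounts of them. For this reason no condition number enters the bounds.

## 5. The Screen-then-Perturb Method

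It remains to estimate the costs of the selected variables. Let $E_J$ be the linear span of $\{w_J:w\in S\}$, let $m=\dim E_J$, and let $\Pi$ be the orthogonal projection onto $E_J$.

**Lemma 3.** *With $\mathcal O(d^2\ln d)$ solver calls and no access to the data, one can compute a random positive definite operator $Q$ on $E_J$ such that:*

1. *$c^\top Qc\le1$ for every $c\in E_J$ satisfying $|c^\top w_J|\le1$ on $S$;*
2. *$\mathbb E\max_{w\in S}g^\top Q^{-1/2}w_J\le2m\sqrt{\ln(1+4m)}$, where $g\in E_J$ is independent of $Q$.*

---

**Algorithm 2: Screen-then-Perturb**

1. Obtain $I$ and $J$ from Algorithm 1. Under Assumption 2 with $d-k<k$, take $J=[d]$ and $I=\emptyset$ instead.
2. Compute $Q$ by Lemma 3, draw $g\in E_J$, and set
$$\hat c_J=\frac1n\Big(\Pi C_J-\frac2\mu Q^{-1/2}g\Big),\qquad \hat c_I=\mathbf 1 .$$

**Output:** $\hat c$ and $\hat w=w^*(\hat c)$.

---

The decision $\hat w$ is always a vertex of $S$. The algorithm makes $\mathcal O(n^2kT\ln(T/\delta)+d^2\ln d)$ solver calls.

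**Theorem 2 (Privacy).** *Algorithm 2 is $(\varepsilon,\delta)$-DP.*

**Theorem 3 (Upper Bound).** *Under Assumption 1 or 2, for every dataset,*
$$\mathbb E\,\frac{F(\hat w)}n=\mathcal O\left(\frac{q\,\ln^5(nd)\sqrt{\ln(2/\delta)}}{\varepsilon n}\right).$$

## 6. From Empirical Loss to SPO Risk

Now let the records $(x_i,c_i)$ and a new pair $(x,c)$ be i.i.d. from a distribution $\mathbb P$, with features in $\mathbb R^p$.

**Assumption 3.** $\mathbb E[c\mid x]=Bx$ for an unknown matrix $B$. The features satisfy $\mathbb E\,xx^\top=\mathrm{Id}$ and $\|x\|_2^2\le\Gamma$ for a known $\Gamma$.

Any known, nonsingular second-moment matrix can be reduced to the identity by whitening. No symmetry or continuity of the cost distribution is needed. The problem without features is the case $p=\Gamma=1$, $x\equiv1$.

The regret is measured against the Bayes decision:
$$\mathcal R(\mathbb P)=\mathbb E\big[c^\top\hat w-c^\top w^*(Bx)\big].$$
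For $\hat w=w^*(\hat c)$, this equals $\mathbb E[\ell_{SPO}(\hat c,c)-\ell_{SPO}(Bx,c)]$.

Given the new feature $x$, let $\omega_i$ be $x^\top x_i/\Gamma$ clipped to $[-1,1]$. Apply the preprocessing of Section 3.1, and then run Algorithm 2 on $\omega_1c_1,\dots,\omega_nc_n$.

**Theorem 4 (Upper Bound).** *Suppose Assumption 1 or 2 holds. For every fixed $x$, this procedure is $(\varepsilon,\delta)$-DP with respect to the records $(x_i,c_i)$. If Assumption 3 also holds, then*
$$\mathcal R(\mathbb P)=\mathcal O\left(\sqrt{\frac{pq\ln d}{n}}+\frac{\Gamma q\,\ln^5(nd)\sqrt{\ln(2/\delta)}}{\varepsilon n}\right).$$

**Theorem 5 (Lower Bound).** *For all $p\ge1$ and $1\le k<d$, there is a linear program with the following property. For every algorithm whose decision at each fixed $x$ is $(\varepsilon,\delta)$-DP, some $\mathbb P$ satisfying Assumptions 2 and 3 with $\Gamma=p$ has*
$$\mathcal R(\mathbb P)=\Omega\left(\min\left\{1,\ \sqrt{\frac{pq}n}+\frac{pq}{\varepsilon n}\right\}\right).$$

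Theorem 5 places no limit on computation. Hence, when $\Gamma=\mathcal O(p)$, our procedure is minimax optimal up to logarithmic factors over linear programs of each size.

## 7. Conclusion

The privacy cost of a linear-programming decision is governed by the number of variables that a decision uses, and this cost can be achieved in polynomial time. We have not optimized the constants or the logarithmic factors, and the guarantees are theoretical. Three questions remain open: whether the same rate is efficiently achievable with $\delta=0$, whether $q$ can be replaced by the logarithm of the actual number of vertices, and whether Theorem 4 holds when the second moments of the features are unknown.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Asi, H., V. Feldman, T. Koren, K. Talwar. 2021. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.

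Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**(1) 97–114.

Bassily, R., A. Smith, A. Thakurta. 2014. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

Berthet, Q., M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach. 2020. Learning with differentiable perturbed optimizers. *NeurIPS*.

Block, A., M. Bun, R. Desai, A. Shetty, Z. S. Wu. 2024. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.

Bun, M., T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Candès, E., M. Wakin, S. Boyd. 2008. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications* **14** 877–905.

Chu, D., R. Zhang. 2026. Row-private symmetric cone programming: Scale-efficient algorithm and lower bound. arXiv:2611.40177.

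Dwork, C., F. McSherry, K. Nissim, A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* **23** 532–569.

Elmachtoub, A. N., P. Grigas. 2022. Smart "predict, then optimize". *Management Science* **68**(1) 9–26.

Gupta, A., K. Ligett, F. McSherry, A. Roth, K. Talwar. 2010. Differentially private combinatorial optimization. *SODA*.

Hsu, J., A. Roth, T. Roughgarden, J. Ullman. 2014. Privately solving linear programs. *ICALP*.

Hu, Y., N. Kallus, X. Mao. 2022. Fast rates for contextual linear optimization. *Management Science* **68**(6).

McSherry, F., K. Talwar. 2007. Mechanism design via differential privacy. *FOCS*.

Muñoz Medina, A., U. Syed, S. Vassilvitskii, E. Vitercik. 2021. Private optimization without constraint violations. *AISTATS*.

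Neel, S., A. Roth, G. Vietri, Z. S. Wu. 2020. Oracle efficient private non-convex optimization. *ICML*.

Neel, S., A. Roth, Z. S. Wu. 2019. How to use heuristics for differential privacy. *FOCS*.

Nikolov, A., K. Talwar, L. Zhang. 2013. The geometry of differential privacy: The sparse and approximate cases. *STOC*.

Talwar, K., A. Thakurta, L. Zhang. 2014. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417.

Wang, S., H. Qin. Privacy-enhanced methods for the predict-then-optimize framework. Manuscript.

## A. Proof of Lemma 2

Let $f_y(g)=\max_{w\in S}\{\nu g^\top u(w)-y^\top w\}$. This function is convex and Lipschitz. For almost every $g$, its gradient is $\nu u(w)$ for any maximizer $w$. Gaussian integration by parts gives $\nu\,m(y)=\mathbb E[g f_y(g)]$. Since $|f_y-f_{y'}|\le2$, every unit vector $e$ satisfies
$$\nu\,e^\top\big(m(y)-m(y')\big)\le2\,\mathbb E|e^\top g|=2\sqrt{2/\pi}\le1.6 .\qquad\square$$

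## B. Proof of Theorem 1

Let $I_r$ be the set $I$ at the start of phase $r$, with $I_R$ the output. Define
$$V_r=\min_{w\in S}\{F(w)+2^r\|w_{I_r}\|_1\}.$$
In Parts I–III we fix a phase and condition on all earlier phases. Write $V=V_r$ and $\kappa=12T(V+1)$. Note that $T\ge3$, $d\le2^{T-2}$, and $\|u(w)\|_1\le\lambda k\le2^T$ on $S$.

Since $u(w)\ge0$, the function
$$H(w)=F(w)+\|u(w)\|_1-\sigma G^\top u(w)$$
is affine on $S$. Let $w^\circ$ be a vertex minimizing it, and put $u^\circ=u(w^\circ)$ and $\Delta(w)=H(w)-H(w^\circ)\ge0$. These depend only on $G$.

**[Part I] Further noise has only a second-order effect.**

For $0<a\le2\sigma$, the Gaussian tail bound gives
$$\mathbb E\max_{w\in S}\{aG^\top u(w)-\|u(w)\|_1\}\le\lambda k\,\mathbb E(a\|G\|_\infty-1)_+\le\lambda k\,d\,e^{-3T}\le1. \tag{2}$$
Define
$$\phi(a)=\mathbb E\max_{w\in S}\{aG^\top u(w)-\|u(w)\|_1-F(w)\}.$$
The function $\phi$ is convex. Evaluating at a minimizer in the definition of $V$ gives $\phi(\sigma)\ge-V$. Inequality (2) and $F\ge0$ give $\phi(2\sigma)\le1$.

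For $\nu>0$, define
$$\beta(\nu)=\mathbb E_g\max_{w\in S}\{\nu g^\top(u(w)-u^\circ)-\Delta(w)\},$$
which is a function of $G$. The vector $\sigma G+\nu g$ is Gaussian and $\mathbb E\,g^\top u^\circ=0$, so
$$\mathbb E\beta(\nu)=\phi\big(\sqrt{\sigma^2+\nu^2}\big)-\phi(\sigma).$$
If $\nu^2\le3\sigma^2$, then $\sqrt{\sigma^2+\nu^2}=(1+a)\sigma$ with $0\le a\le\min\{1,\nu^2/(2\sigma^2)\}$. By convexity,
$$\mathbb E\beta(\nu)\le a\big(\phi(2\sigma)-\phi(\sigma)\big)\le\kappa\nu^2. \tag{3}$$

We draw two consequences. First, let $\xi\sim\mathcal N(0,\nu^2\mathrm{Id})$ be independent of $G$, with $4\nu^2\le3\sigma^2$. Let $w\in S$ be any random point, which may depend on $\xi$ and $G$. Then $\mathbb E[2\xi^\top(u(w)-u^\circ)-\Delta(w)]\le\mathbb E\beta(2\nu)$, and hence
$$\mathbb E\,\xi^\top(u(w)-u^\circ)\le\tfrac12\mathbb E\Delta(w)+2\kappa\nu^2. \tag{4}$$
This applies whenever $\nu^2\le3\gamma$.

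Second, restrict the maximum in $\beta(\nu)$ to two points $w$ and $w^\circ$. This gives, for every $w\in S$,
$$\beta(\nu)\ge\frac{\nu}{\sqrt{2\pi}}\|u(w)-u^\circ\|_2-\Delta(w). \tag{5}$$

**[Part II] The prices keep the mean sparse.**

Write $\bar u_s=u(\bar w_s)$ and consider the potential
$$P_s=\mathbb E\left[\frac{\Delta(\bar w_s)}{2t_s}+\psi(\bar u_s)\right].$$

At the first step, let $\nu^2=\gamma t_1$. Each $w^{(i)}$ minimizes $\Delta(w)-\nu g_i^\top u(w)$. Comparing with $w^\circ$ gives
$$\Delta(w^{(i)})\le\nu g_i^\top\big(u(w^{(i)})-u^\circ\big).$$
Apply (4) and average over $i$ to obtain $\mathbb E\Delta(\bar w_1)\le4\kappa\nu^2$. Now (5) and (3), both used at $2\nu$, give
$$\mathbb E\|\bar u_1-u^\circ\|_2\le4\sqrt{2\pi}\,\kappa\nu\le11\kappa\nu .$$

The vector $u^\circ$ has at most $k$ nonzero entries, so $\psi(u^\circ)\le kh/2$ by (1). The function $\psi$ is $\sqrt d$-Lipschitz. Also $t_1=2^{1-8T}\le\gamma/(8d)$, because $2^{7T+1}\ge18432\,T^3$ for $T\ge3$. Therefore
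$$P_1\le2\kappa\gamma+\frac{kh}2+11\kappa\sqrt{d\gamma t_1}\le\frac{kh}2+6\kappa\gamma. \tag{6}$$

For $s\ge2$, the point $w^{(i)}$ minimizes
$$\Delta(w)+t_s\nabla\psi(\bar u_{s-1})^\top u(w)-\xi_i^\top u(w),
\qquad \xi_i=\sqrt{\gamma t_s}\,g_i-t_s\sqrt{\gamma/t_{s-1}}\,Z_{s-1}.$$
Since $t_s=2t_{s-1}$, we have $\xi_i\sim\mathcal N(0,3\gamma t_s\mathrm{Id})$. This vector is independent of $(G,\bar w_{s-1})$, so $\mathbb E\,\xi_i^\top(\bar u_{s-1}-u^\circ)=0$.

Compare $w^{(i)}$ with the feasible point $\bar w_{s-1}$, apply (4), and average over $i$. The result is
$$\mathbb E\Delta(\bar w_s)+t_s\,\mathbb E\,\nabla\psi(\bar u_{s-1})^\top(\bar u_s-\bar u_{s-1})
\le\mathbb E\Delta(\bar w_{s-1})+\tfrac12\mathbb E\Delta(\bar w_s)+6\kappa\gamma t_s .$$
By concavity, the inner product on the left is at least $\psi(\bar u_s)-\psi(\bar u_{s-1})$. Dividing by $t_s=2t_{s-1}$ yields $P_s\le P_{s-1}+6\kappa\gamma$. Together with (6),
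$$P_{8T}\le\frac{kh}2+48T\kappa\gamma=\frac{kh}2+\frac{V+1}{4T}. \tag{7}$$

**[Part III] Reading the selected variables.**

Write $\bar w=\bar w_{8T}$ and $\bar u=u(\bar w)$, and recall that $t_{8T}=1$. Consider the event $\sqrt\gamma\,\|Z_{8T}\|_\infty\le1/4$. On this event, (1) gives two facts.

- If $j$ is selected, then $\psi_0'(\bar u_j)\le3/4$. Hence $\bar u_j\ge h/4$ and $\psi_0(\bar u_j)\ge h/8$.
- If $j$ is not selected, then $\psi_0'(\bar u_j)>1/4$. Hence $\bar u_j<h$ and $\bar u_j\le2\psi_0(\bar u_j)$.

Thus at most $8\psi(\bar u)/h$ variables are selected, and $2\lambda\|\bar w_{I_{r+1}}\|_1\le4\psi(\bar u)$.

The event fails with probability at most $2d\,e^{-72T^3}$. Both quantities are always at most $2^{T+1}$, so failure adds at most $1$ to the expectation of each. In particular,
$$\mathbb E|I_r\setminus I_{r+1}|\le 8P_{8T}/h+1. \tag{8}$$

Next,
$$F(\bar w)=H(w^\circ)+\Delta(\bar w)+\big(\sigma G^\top\bar u-\|\bar u\|_1\big).$$
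We have $\mathbb EH(w^\circ)=-\phi(\sigma)\le V$, and the last bracket has expectation at most $1$ by (2). Using $\bar w$ in the definition of $V_{r+1}$, and then (7), we get
$$\mathbb EV_{r+1}\le V+2+\mathbb E\Delta(\bar w)+4\,\mathbb E\psi(\bar u)\le V+2+4P_{8T}\le\Big(1+\frac1T\Big)V+2kh+3. \tag{9}$$

**[Part IV] Summing over phases.**

Remove the conditioning. Since $V_0\le k$, $R\le T$ and $h\ge4$, iterating (9) gives
$$\mathbb EV_r\le e\big(k+T(2kh+3)\big)\le9Tkh\qquad\text{for all }r\le R.$$
As $2^R\ge2n$, this proves the second claim.

By (7) and (8), the expected number of variables selected in one phase is at most
$$4k+\frac{2(9Tkh+1)}{Th}+1\le24k .$$
There are at most $T$ phases, which proves the first claim. $\square$

## C. Proof of Lemma 3

If $m=0$ there is nothing to prove. Otherwise let $S_J=\{w_J:w\in S\}$. One solver call optimizes any linear function over $S_J$.

To find $E_J$, repeatedly choose a direction orthogonal to all points and null directions found so far, and optimize in both signs. Each round produces either a new linearly independent point or a new direction orthogonal to $S_J$. This takes at most $2|J|$ calls.

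Awerbuch and Kleinberg (2008) show that, for a compact set spanning an $m$-dimensional space, $\mathcal O(m^2\ln(2m))$ linear optimizations produce a *2-approximate barycentric spanner*. This is a list of points $a_1,\dots,a_m$ of the set such that every point of the set equals $\sum_i\alpha_ia_i$ with all $|\alpha_i|\le2$.

Compute such a spanner for $S_J$ and put $W_1=4m\sum_ia_ia_i^\top$. Every $v\in S_J$ then satisfies $v^\top W_1^{-1}v\le1$. For $l=1,\dots,4m^2$, draw a fresh $g_l\in E_J$ and set
$$v_l=\arg\max_{v\in S_J}g_l^\top W_l^{-1/2}v,\qquad W_{l+1}=W_l+v_lv_l^\top .$$
Choose $\tau$ uniformly from $\{1,\dots,4m^2\}$ and let $Q=W_\tau/(8m^2)$.

The operator $Q$ is a nonnegative combination of matrices $vv^\top$ with $v\in S_J$, of total weight at most $1$. This proves the first claim.

For the second, we use the usual determinant argument (see Abbasi-Yadkori et al. 2011). Since $a\le2\ln(1+a)$ on $[0,1]$,
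$$\sum_lv_l^\top W_l^{-1}v_l\le2\ln\frac{\det W_{4m^2+1}}{\det W_1}\le2m\ln(1+4m).$$
The last step uses $\operatorname{tr}(W_1^{-1}W_{4m^2+1})\le m+4m^2$. It follows that $\mathbb E\,v_\tau^\top Q^{-1}v_\tau\le4m\ln(1+4m)$.

Given $Q$, the vector $g_\tau$ is standard Gaussian. By Cauchy–Schwarz,
$$\mathbb E\max_{v\in S_J}g^\top Q^{-1/2}v=\mathbb E\,g_\tau^\top Q^{-1/2}v_\tau\le\sqrt{m\cdot4m\ln(1+4m)} .\qquad\square$$

## D. Proof of Theorem 2

Fix neighboring datasets with cost sums $C$ and $C'$. Then $|(C-C')^\top w|\le2$ on $S$.

Consider one step of Algorithm 1. Fix $G$ and all previously published prices, which determine $I$. Let $\bar u$ and $\bar u'$ be the values of $u(\bar w_s)$ computed from the two datasets with the same $g_1,\dots,g_M$. Put $\nu=\sqrt{\gamma t_s}$.

The difference $\bar u-\bar u'$ is an average of $M$ i.i.d. vectors, each of norm at most $\rho=\lambda\sqrt{2k}$. By Lemma 2, its mean has norm at most $1.6/\nu$. Its expected distance from that mean is at most $\rho/\sqrt M$.

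Let $a=\ln(48T^2/\delta)\ge1$. By McDiarmid's inequality, with probability at least $1-e^{-a}$ the distance from the mean is at most
$$\frac{\rho\,(1+\sqrt{2a})}{\sqrt M}\le\sqrt{12}\le\frac{0.4}\nu .$$
Consequently,
$$\mathbb P\big[\|\bar u-\bar u'\|_2>2/\nu\big]\le\frac{\delta}{48T^2}. \tag{10}$$

Define a hybrid process that runs on $C'$ but uses $\bar u$ in place of $\bar u'$ whenever the event in (10) occurs. There are at most $8T^2$ steps. The hybrid is therefore within total variation distance $\delta/6$ of the true run on $C'$.

Now compare the run on $C$ with the hybrid. Condition on all randomness except the vectors $Z_s$ and the final vector $g$. This randomness can be drawn in advance in $\mathbb R^d$ and restricted when it is used.

Given a common past, the two means of $\pi_s$ differ by at most $2/(h\nu)$. The noise has standard deviation $\sqrt{\gamma/t_s}$, so the ratio in Lemma 1 is at most $2/(h\gamma)=\mu/(3T)$.

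The final prediction is a function of the past and of $Q^{1/2}\Pi C_J-(2/\mu)g$. By the first claim of Lemma 3, $\|Q^{1/2}\Pi(C_J-C_J')\|_2\le2$. The ratio for this release is thus at most $\mu$.

The squared ratios sum to at most
$$8T^2\cdot\frac{\mu^2}{9T^2}+\mu^2\le2\mu^2\le\frac{\varepsilon^2}{4\ln(2/\delta)} .$$
Apply Lemma 1, remove the conditioning, and replace the hybrid by the true run. For every event $E$,
$$\mathbb P_C[E]\le e^\varepsilon\big(\mathbb P_{C'}[E]+\delta/6\big)+\delta/2\le e^\varepsilon\,\mathbb P_{C'}[E]+\delta .\qquad\square$$

## E. Proof of Theorem 3

Given $I$, let $\tilde w$ minimize $F(w)+2n\|w_I\|_1$ over $S$. Put $\eta=(2/\mu)Q^{-1/2}g$.

Since $\|C\|_\infty\le n$ and $w_J\in E_J$, every $w\in S$ satisfies
$$C^\top w\le n\hat c^\top w+\eta^\top w_J\le C^\top w+2n\|w_I\|_1 .$$
Use the left inequality at $\hat w$, the right inequality at $\tilde w$, and $\hat c^\top\hat w\le\hat c^\top\tilde w$. This gives
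$$F(\hat w)\le F(\tilde w)+2n\|\tilde w_I\|_1+\eta^\top\hat w_J-\eta^\top\tilde w_J .$$
The last term has mean zero. By Theorem 1, Lemma 3 and $m\le|J|$,
$$\mathbb EF(\hat w)\le9Tkh+\frac{96Tk}\mu\sqrt{\ln(1+4d)}=\mathcal O\big(kT^5/\mu\big).$$

If screening is skipped, then $I=\emptyset$, $F(\tilde w)=0$ and $m\le d-k+1\le2q$. The same inequality gives $\mathbb EF(\hat w)\le(8q/\mu)\sqrt{\ln(1+4d)}$. Substituting the values of $T$ and $\mu$ completes the proof. $\square$

## F. Proof of Theorem 4

Let $c_i$ denote the preprocessed costs, and put $a_i=\omega_ic_i$. For fixed $x$, the vector $a_i$ depends only on record $i$ and satisfies $\sum_j|a_{ij}|w_j\le1$ on $S$. This is the only property of the costs used in the proofs of Theorems 2 and 3, so both apply. In particular, the procedure is private.

Under Assumption 3 no clipping occurs. Condition on $x$, and write $a=\mathbb Ea_1$ and $\bar a=\frac1n\sum_ia_i$. Preprocessing preserves cost differences, and $\mathbb E[(x^\top x_i)Bx_i]=Bx$. Hence
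$$(Bx)^\top(w-w')=\Gamma\,a^\top(w-w')\qquad\text{for all }w,w'\in S.$$
Let $w^\star$ be the Bayes decision. Then
$$a^\top(\hat w-w^\star)\le\max_{w\in S}(a-\bar a)^\top w+\frac{F(\hat w)}n+(\bar a-a)^\top w^\star ,$$
where $F$ is formed from the $a_i$. The last term has mean zero, and Theorem 3 bounds the middle term.

For the first term, Gaussian symmetrization gives
$$\mathbb E\max_{w\in S}(a-\bar a)^\top w\le\frac{\sqrt{2\pi}}n\,\mathbb E\max_{w\text{ vertex}}\ \sum_{i=1}^ng_i\,a_i^\top w ,$$
where $g\in\mathbb R^n$.

The vertices lie in at most $d^q$ linear subspaces, each of dimension at most $2q$. These are the coordinate subspaces when $q=k$, and the span of $S$ otherwise. The vectors $(a_i^\top w)_{i\le n}$ therefore lie in at most $d^q$ subspaces of $\mathbb R^n$ of dimension at most $2q$. Each has norm at most $\|\omega\|_2$.

By Gaussian concentration, the longest projection of $g$ onto these subspaces has expected length at most $\sqrt{2q}+\sqrt{2q\ln d}$. Also, $\mathbb E\|\omega\|_2^2=n\|x\|_2^2/\Gamma^2$. The first term is thus
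$$\mathcal O\left(\frac{\|x\|_2}\Gamma\sqrt{\frac{q\ln d}n}\right).$$
Multiply by $\Gamma$, average over $x$, and use $\mathbb E\|x\|_2\le\sqrt p$. $\square$

## G. Proof of Theorem 5

We use Assouad's method.

**[Part I] The instances.**

Impose $w_j+w_{q+j}=1$ for $j\le q$. If $d>2k$, add the remaining variables to the left side of the first constraint. If $d<2k$, fix each remaining variable to $1$ by its own constraint. In every case the program is bounded and has rank $k$, and $(w_1,\dots,w_q)$ ranges over $[0,1]^q$.

Fix $\alpha,\theta\in(0,1]$ and a sign matrix $v\in\{-1,1\}^{p\times q}$. To draw a record, choose $(l,j)\in[p]\times[q]$ uniformly and set $x=\sqrt p\,e_l$. With probability $1-\alpha$, set $c=0$. Otherwise set $c=\pm e_j$, where the sign has mean $\theta v_{lj}$. Assumptions 2 and 3 hold with $\Gamma=p$.

Let $\hat w(l)$ be the decision at $\sqrt p\,e_l$. The regret is
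$$\frac{\alpha\theta}{pq}\sum_{l,j}\mathbb E\Big|\hat w_j(l)-\frac{1-v_{lj}}2\Big| .$$
Suppose that flipping $v_{lj}$ always changes the law of $\hat w(l)$ by at most $1/2$ in total variation. Then the two corresponding expected errors sum to at least $1/2$. The regret averaged over $v$ is therefore at least $\alpha\theta/4$.

**[Part II] Two choices of parameters.**

First take $\alpha=1$ and $\theta=\frac14\min\{1,\sqrt{pq/n}\}$. The Kullback–Leibler divergence between the two dataset laws is
$$\frac n{pq}\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3n\theta^2}{pq}\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Next take $\theta=1$ and $\alpha=\min\{1,pq/(8\varepsilon n)\}$. The two datasets can be coupled so that the expected number of differing records is $n\alpha/(pq)\le1/(8\varepsilon)$. By privacy, changing one record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The two output laws are therefore within $3/8$ of each other.

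The larger of the two resulting bounds has the order stated in the theorem. $\square$
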